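# A four-cusp criterion for conjugate loci of every order on symmetric two-spheres of revolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the smooth two-spheres of revolution with equatorial symmetry on which Jacobi's four-cusp statement holds at every non-polar point. The first conjugate loci of all these points are closed curves with exactly four singular points if and only if one single curve is, namely the focal locus of a meridian. The conjugate loci of every order then have exactly four cusps. The criterion is met when the curvature is strictly monotone from pole to equator and positive on the equator. It is also met by the metric of averaged coplanar orbit transfer.

Without symmetry, we count the cusps at all large orders when there is a single, nondegenerate, equator and the initial point satisfies nondegeneracy assumptions. Finally, on a symmetric sphere whose curvature decreases and then increases from pole to equator, we prove that cut loci lie in the union of the antipodal parallel and the opposite meridian.

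## Résumé

**Un critère de quatre rebroussements pour les lieux conjugués de tout ordre sur les deux-sphères de révolution symétriques.** Sur une telle sphère, l'énoncé de Jacobi vaut en tout point non polaire, et à tout ordre, si et seulement s'il vaut pour le lieu focal d'un méridien.

## Version française abrégée

Nous ramenons le calcul des points conjugués à un oscillateur à un degré de liberté. Dans le cas symétrique, le signe de la dérivée d'un temps conjugué dépend de la moyenne d'une fonction paire sur un intervalle. La moyenne la plus petite correspond aux points focaux d'un méridien, d'où le critère (Théorème 3.3). Celui-ci est vérifié si la courbure est strictement monotone du pôle à l'équateur et positive à l'équateur (Théorème 3.5).

Sans symétrie, pour un équateur unique et sous des hypothèses de non-dégénérescence, les lieux conjugués d'ordre élevé ont $4+4N$ rebroussements, où $N$ compte des points critiques de la période (Théorème 4.1). Nous localisons enfin le lieu de coupure des sphères symétriques dont la courbure varie comme en transfert orbital (Théorème 5.4).

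## 1. Introduction

Averaging the energy minimization problem for coplanar Keplerian transfers leads to the metric
$$
g_1=d\varphi^2+\frac{5\sin^2\varphi}{1+4\cos^2\varphi}\,d\theta^2 \tag{1}
$$
on $S^2$, where $\sin\varphi$ is the eccentricity and $\theta$ the argument of the pericenter. Bonnard and Caillau [1,2] found that it behaves like an oblate ellipsoid: conjugate loci have four cusps, and cut loci are arcs of parallels. They pointed out that its curvature first decreases and then increases from pole to equator. The theorem of Sinclair and Tanaka [11], which determines the cut locus when the curvature is monotone, therefore does not apply. This raises the question of which spheres of revolution behave in this way.

On ellipsoids, the four-cusp property of the first conjugate locus is Jacobi's last geometric statement. Itoh and Kiyohara proved it and extended it to certain Liouville surfaces [7,8]. On symmetric spheres of revolution, a decreasing period mapping puts the cut locus on a parallel, and a decreasing convex one gives four cusps on the first conjugate locus [3,4]. For higher conjugate loci, four cusps were observed numerically on ellipsoids [9] and proved for the circular billiard [5].

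We prove four results. The terms are defined in Section 2.

* On a symmetric sphere, Jacobi's statement holds at all non-polar points **if and only if** it holds for the focal locus of one meridian. It then holds at every order (Theorem 3.3), and the cut loci of these points are arcs joining two cusps (Theorem 5.2). Symmetry is necessary if the cusps are to occur in the same directions as on an ellipsoid of revolution (Proposition 2.3).
* The criterion holds on symmetric spheres whose curvature is strictly monotone from pole to equator and positive on the equator (Theorem 3.5). This is the counterpart of [11] for conjugate loci.
* With or without symmetry, if the equator is unique and nondegenerate, conjugate loci of large order have exactly $4+4N$ cusps. Here $N$ counts the critical points of the period that are seen from the initial point. That point must lie off the equator and the poles and satisfy nondegeneracy assumptions (Theorem 4.1).
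* On a symmetric sphere, the curvature pattern of (1) confines the cut locus to a cross (Theorem 5.4). It does not imply four cusps (Section 6).

We locate conjugate points by differentiating a quadrature, as in [4,12]. In [12], conjugate arcs whose ends lie on parallels of equal length serve as the extremal case in a cut locus estimate. Symmetric conjugate arcs play a similar part here for cusps.

## 2. Preliminaries

A *two-sphere of revolution* is a smooth metric $dr^2+m(r)^2d\theta^2$ on $S^2$. Setting $dz=m\,dr$ and $P=m^2$, we write the metric and its Gauss curvature as
$$
g=\frac{dz^2}{P(z)}+P(z)\,d\theta^2,\qquad K=-\tfrac12P''.
$$
The function $P$ is smooth on a compact interval and positive inside. It vanishes at the poles, where $|P'|=2$, and we extend it smoothly a little beyond them.

The sphere is *symmetric* if $P$ is even for a suitable origin of $z$. It is *simple* if $P$ has a single critical point and this point is nondegenerate; we then place it at $z=0$. In both cases $\{z=0\}$ is the *equator*, and we put $u_e=P(0)$.

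Along a unit speed geodesic, $\nu=P\dot\theta$ is constant. With $u=\nu^2$,
$$
\dot z^2=P(z)-u,\qquad \ddot z=\tfrac12P'(z). \tag{2}
$$
This also holds on meridians. The linearization of the second equation is the Jacobi equation $\ddot J+KJ=0$. Hence $\dot z$ is a scalar Jacobi field, and so is the derivative of $z$ with respect to an initial condition.

Fix a non-polar point $p=(z_0,0)$ and put $u_0=P(z_0)$. The geodesic $\gamma_\alpha$ leaving $p$ at an angle $\alpha$ with $\partial_z$ has
$$
v:=\dot z(0)=\sqrt{u_0}\cos\alpha,\qquad u=u_0-v^2 .
$$
Its $k$-th conjugate time $t_k(v)$ is the $k$-th positive zero of $J=\partial z/\partial v$. The *conjugate locus of order $k$* is the curve $C_k(\alpha)=\gamma_\alpha(t_k)$. It is *closed* if $t_k$ is finite for every $\alpha$.

Since $C_k'=(dt_k/d\alpha)\dot\gamma_\alpha$, the singular points of $C_k$ are the zeros of $dt_k/d\alpha$. We count them on the circle of directions. An isolated zero is a *cusp* if the sign changes there. A simple zero gives an *ordinary*, that is semicubical, cusp [13]. The directions $\alpha=0,\pi$ are always singular. The other singular directions come in pairs $\pm\alpha$ from the zeros of $t_k'(v)$ with $|v|<\sqrt{u_0}$. We call $0,\pi,\pm\pi/2$ the *cardinal directions*.

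Two opposite meridians form a closed geodesic. Consider the geodesics leaving it orthogonally on one side. The one that starts at height $a$ has $z(0)=a$ and $\dot z(0)=0$. Its first focal time $s(a)$ is the first positive zero of $F=\partial z/\partial a$. The corresponding points form the *focal locus of the meridian*. This locus is closed if $s$ is finite everywhere, and its singular points are the critical points of $s$ along the closed geodesic. On a symmetric sphere, the two poles and the two equatorial points are always critical.

**Lemma 2.1.** *The focal locus of the meridian is closed if and only if the sphere is simple. The first conjugate loci of all non-polar points are closed if and only if the sphere is simple, and then so are those of every order.*

*Proof.* A critical point of $P$ with $P''\ge0$ is a geodesic parallel along which $K\le0$. It carries neither conjugate nor focal points. If there is no such critical point, the sphere is simple.

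Conversely, on a simple sphere $K(0)>0$, which settles the equator. On any other geodesic $z$ is periodic and non-constant, so $\dot z$ has infinitely many zeros. By Sturm separation, so has every Jacobi field. ∎

On a simple sphere, let $z_-(u)<0<z_+(u)$ be the roots of $P=u$. The time and the longitude between consecutive turning points are
$$
T(u)=\int_{z_-}^{z_+}\frac{dz}{\sqrt{P-u}},\qquad
\Phi(\nu)=\int_{z_-}^{z_+}\frac{\nu\,dz}{P\sqrt{P-\nu^2}} .
$$
The function $T$ is smooth on $[0,u_e)$. Both functions extend continuously to the equator, where they give its first conjugate point. Classically $\Phi(0^+)=\pi$. The integral $\int P^{-1}\sqrt{P-\nu^2}\,dz=T-\nu\Phi$ has derivative $-\Phi$ with respect to $\nu$, so
$$
\Phi'(\nu)=2T'(\nu^2). \tag{3}
$$

The next lemma is a form of the second variational equation used in [13]. We write $K'=dK/dz$.

**Lemma 2.2.** *Wherever $t_k$ and $s$ are finite,*
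$$
t_k'(v)=-\frac1{\dot J(t_k)^2}\int_0^{t_k}K'(z)J^3\,dt,\qquad
s'(a)=-\frac1{\dot F(s)^2}\int_0^{s}K'(z)F^3\,dt .
$$

*Proof.* The function $H=\partial_v^2z$ has zero initial data and solves $\ddot H+KH=-K'J^2$. The derivative of $\dot HJ-H\dot J$ is therefore $-K'J^3$. Integrate, and use $t_k'=-H(t_k)/\dot J(t_k)$. The proof for $s$ is the same. ∎

**Proposition 2.3.** *Suppose that the sphere is simple and that $\alpha=\pi/2$ is singular for the first conjugate locus of every non-polar point. Then the sphere is symmetric.*

*Proof.* Take $z_0=z_+(u)$ and $v=0$. Then $J$ is a multiple of $\dot z$ and $t_1=T$. By Lemma 2.2 and an integration by parts,
$$
0=\int_{z_-}^{z_+}K'(z)\,(P-u)\,dz=\tfrac14\big(P'(z_+)^2-P'(z_-)^2\big).
$$
Since $z_\pm'=1/P'(z_\pm)$, the sum $z_++z_-$ is constant. It tends to $0$ as $u\to u_e$, so $P$ is even. ∎

## 3. The conjugate loci

In the first two lemmas the sphere is simple and symmetric. For $0\le u<u_e$ and $|w|<z_+(u)$, set
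$$
A(w,u)=\int_0^w\frac{dz}{\sqrt{P-u}},\qquad
f(w,u)=A_u=\frac12\int_0^w\frac{dz}{(P-u)^{3/2}} .
$$
The map $w\mapsto f$ is an odd increasing diffeomorphism onto $\mathbb R$. Define $\rho_u$ on $\mathbb R$ by
$$
\rho_u\big(f(w,u)\big)=\frac{3}{2\,(P(w)-u)} .
$$
This function is even and strictly increasing on $[0,\infty)$, and $A_{uu}=\int_0^{f}\rho_u$. We shall use its mean values
$$
M_k(u,f)=\int_0^1\rho_u\big(f-\sigma kT'(u)\big)\,d\sigma .
$$

**Lemma 3.1.** *Let $v\ne0$ and $f_0=\operatorname{sgn}(v)f(z_0,u)$. Then*
$$
t_k'(v)=\frac{6kv}{\rho_u(f_0-kT')}\,\big(T''-T'M_k(u,f_0)\big). \tag{4}
$$
*Moreover $t_k'(0)=0$, and $t_k''(0)=-6kT'(u_0)$ if $z_0\neq0$.*

*Proof.* By reflection in the equator we may take $v>0$. The zeros of $J$ and $\dot z$ interlace, so $t_k$ lies strictly between the $k$-th and the $(k+1)$-th turning times. On that interval, with $w=(-1)^kz$,
$$
t=\tau(w,u):=kT(u)+A(w,u)-A(z_0,u).
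$$
Differentiating in $v$ at fixed $t$ shows that $J=0$ exactly when $\tau_u=0$, that is, when
$$
f(w,u)=f_0-kT'(u). \tag{5}
$$
Along the solution of (5),
$$
\frac{dt_k}{du}=-\frac{\tau_w\tau_{uu}}{\tau_{uw}}=-2\big(P(w)-u\big)\tau_{uu},\qquad
\tau_{uu}=kT''+\int_{f_0}^{f_0-kT'}\rho_u .
$$
Since $du/dv=-2v$, this gives (4).

If $z_0=0$, then $t_k$ is even. If $z_0\ne0$, let $v\to0$. Then $\rho_u(f_0)=3/(2v^2)$ tends to infinity, while $d\sqrt{\rho_u}/df=-\sqrt{3/2}\,P'(w)$ is bounded. Hence $M_k/\rho_u(f_0-kT')\to1$, and $t_k'(v)/v\to-6kT'(u_0)$. ∎

Define the smooth function $\beta(u)$, with $|\beta|<z_+(u)$, by
$$
\int_0^{\beta(u)}\frac{dz}{(P-u)^{3/2}}=T'(u). \tag{6}
$$

**Lemma 3.2.** *The geodesic leaving the meridian orthogonally at height $z_+(u)$ has its first focal point at height $\beta(u)$. Moreover*
$$
\frac{ds}{du}=-\frac{\beta'}{\sqrt{P(\beta)-u}},\qquad
\frac{\beta'}{(P(\beta)-u)^{3/2}}=T''-T'M_1(u,T'/2). \tag{7}
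$$

*Proof.* Sturm separation with $\dot z$ gives $0<s<T$. On $(0,T)$ we have $t=T/2-A(z,u)$. Thus $F=0$ exactly when $2f(z,u)=T'$, which is (6). Differentiating $s=T/2-A(\beta,u)$ gives the first formula. Differentiating (6) gives the second, because $2A_{uu}(\beta,u)=\int_{-T'/2}^{T'/2}\rho_u$. ∎

Formulas (4) and (7) differ only in the interval over which $\rho_u$ is averaged. The focal locus uses the interval with the smallest mean.

**Theorem 3.3.** *On a symmetric two-sphere of revolution, the following are equivalent.*

(a) *The focal locus of the meridian is closed and has exactly four singular points.*

(b) *The sphere is simple, and the function $\beta$ of (6) has no critical point in $(0,u_e)$.*

(c) *The first conjugate locus of every non-polar point is closed and has exactly four singular points.*

(d) *For every $k\geq1$, the conjugate locus of order $k$ of every non-polar point is closed and has exactly four singular points, all of them cusps.*

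*In that case $T'$ does not vanish on $[0,u_e)$, and the cusps occur in the cardinal directions. Two lie on the closed meridian through $p$. The other two are $\big((-1)^kz_0,\ \pm k\Phi(\sqrt{u_0})\big)$.*

*Proof.* By Lemma 2.1, each condition implies that the sphere is simple. The first formula of (7) shows that (a) and (b) are equivalent. Clearly (d) implies (c).

Assume (c). The cardinal directions are singular by Lemma 3.1, so no other direction is. Given $u\in(0,u_e)$, take $z_0=\beta(u)$ and $v=\sqrt{P(z_0)-u}$. This direction is not cardinal, and $f_0=T'/2$. Comparing (4) with (7) gives $\beta'(u)\ne0$, which is (b).

Assume (b). Since $|\beta|<z_+(u)$, we have $\beta\to0$ as $u\to u_e$. Hence $\beta$ does not vanish on $[0,u_e)$, and $\beta\beta'<0$ on $(0,u_e)$. By (6), $T'$ has the sign of $\beta$. So (7) yields
$$
T''/T'<M_1(u,T'/2),\qquad 0<u<u_e. \tag{8}
$$
The right-hand side is the mean of $\rho_u$ over the centered interval of length $|T'|$. The function $\rho_u$ is even and increasing on $[0,\infty)$, so its mean over any interval at least as long is no smaller. Therefore $T''/T'<M_k(u,f)$ for all $k$ and $f$.

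By (4), $t_k'(v)$ has the sign of $-vT'$ for $0<|v|<\sqrt{u_0}$. Thus $dt_k/d\alpha$ vanishes only in the cardinal directions, and it changes sign at each of them. This is (d). Finally, $t_k(0)=kT(u_0)$, which locates the last two cusps. ∎

Under these conditions, Lemma 3.1 shows that the cusps at $\alpha=\pm\pi/2$ are ordinary when $p$ is off the equator. Those at $\alpha=0,\pi$ are ordinary if $k\ge2$ or $\beta'(0)\ne0$, since the inequality $T''/T'<M_k$ then remains strict at $u=0$.

With Proposition 2.3, the theorem describes all two-spheres of revolution whose first conjugate loci are closed and singular exactly in the cardinal directions, at every non-polar point.

**Corollary 3.4.** *The conditions of Theorem 3.3 hold on a simple symmetric sphere if $|T'(u)|\,(u_e-u)^{3/2}$ is positive and non-increasing on $(0,u_e)$.*

*Proof.* We have $T''/T'\le 3/(2(u_e-u))=\rho_u(0)<M_1(u,T'/2)$. By (7), $\beta'\ne0$. ∎

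By (3), this includes the decreasing convex case $\Phi'<0\le\Phi''$ of [3,4]. The next condition requires no quadrature.

**Theorem 3.5.** *Suppose that the curvature of a symmetric two-sphere of revolution is strictly monotone from pole to equator and positive on the equator. Then the conjugate loci of every order of every non-polar point are closed and have exactly four singular points, all of them cusps.*

*Proof.* Let the poles be at $z=\pm h$. If $K$ increases on $[0,h]$, then $P''<0$ everywhere. If $K$ decreases on $[0,h]$, then $P'$ is convex there, with $P'(0)=0$ and $P'(h)=-2$, so $P'\le-2z/h$. In both cases the sphere is simple.

Fix $a\in(0,h)$. By Lemma 2.2 and condition (a), it suffices to show that
$$
I=\int_0^sK'(z)F^3\,dt\neq0 .
$$
Put $L=T/2$. Then $s<2L$, $F>0$ on $[0,s)$, and $z>0$ on $[0,L)$. On $(0,h)$ the function $K'$ keeps its sign and vanishes on no interval. This settles the case $s\le L$.

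Let $s>L$. Since $z(L+x)=-z(L-x)$ and $K$ is even, the function
$$
D(x)=F(L-x)-F(L+x)
$$
solves the same Jacobi equation as $\dot z(L+x)$. The Wronskian $F\ddot z-\dot F\dot z$ equals $P'(a)/2<0$. At time $L$ we have $\ddot z=0$ and $\dot z<0$, so $\dot F(L)<0$. Thus $D(0)=0$ and $D'(0)>0$.

As $\dot z(L+x)$ has no zero in $(-L,L)$, Sturm separation gives $D>0$ on $(0,L)$. Since $K'$ is odd,
$$
I=\int_0^{2L-s}K'(z)F^3\,dt+\int_0^{s-L}K'\big(z(L-x)\big)\big[F(L-x)^3-F(L+x)^3\big]dx .
$$
Both terms have the sign that $K'$ has on $(0,h)$. Hence $I\ne0$. ∎

All non-spherical ellipsoids of revolution satisfy these hypotheses.

## 4. The conjugate loci of high order

We now drop symmetry and allow $T'$ to vanish. By (3), its zeros are the levels where the geodesic flow has no twist.

**Theorem 4.1.** *Let the sphere be simple, and let $p$ be neither a pole nor on the equator. Assume that $T'(0)T'(u_0)\ne0$ and that $T'$ has exactly $N$ zeros in $(0,u_0)$, all simple.*

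*Then, for all sufficiently large $k$, the conjugate locus $C_k$ of $p$ has exactly $4+4N$ singular points, all ordinary cusps. If the sphere is symmetric, $C_k$ has at least $4+4N$ singular points for every $k\geq1$.*

*Proof.* Put $\omega(v)=1/T(u_0-v^2)$ for $|v|\le\sqrt{u_0}$. This function has $2N+1$ critical points, all interior and nondegenerate. One of them is $v=0$. Surround them by small disjoint closed intervals on which $\omega''\ne0$.

We show that, for large $k$, the function $t_k$ has one nondegenerate critical point in each of these intervals and none elsewhere. This gives $2+2(2N+1)$ ordinary cusps.

Write the oscillations (2) as $Z(x,u)$, where the phase $x$ is time divided by $T(u)$ and the turning points are at the integers. The function $Z$ is smooth, $2$-periodic in $x$, and even about each integer. Let $\delta$ be the distance from $x$ to $\mathbb Z$. Uniformly for $u\in[0,u_0]$,
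$$
|Z_x|\asymp\delta,\qquad Z_{xu}=O(\delta),\qquad Z_{xxx}=O(\delta).
$$
At the integers, $Z_u=1/P'$ and $Z_{xx}=T^2P'/2$ are bounded away from zero.

Along the geodesics from $p$,
$$
z=Z(x,u_0-v^2),\qquad x=x_0(v)+t\,\omega(v),
$$
where $x_0$ is smooth. Differentiating $v=\omega Z_x(x_0,u)$ at $v=0$ shows that $x_0'(0)\ne0$. With $X=x_v=x_0'+t\omega'$, we have
$$
\begin{aligned}
z_v&=Z_xX-2vZ_u,\qquad z_{vt}=\omega Z_{xx}X+O(\delta),\\
z_{vv}&=Z_{xx}X^2+Z_x\,x_{vv}-4vZ_{xu}X+4v^2Z_{uu}-2Z_u .
\end{aligned}
$$
We evaluate these at $t=t_k(v)$, which tends to infinity uniformly in $v$ because $K$ is bounded. There $z_v=0$, so
$$
\delta|X|\asymp|v|,\qquad z_{vv}=Z_{xx}X^2+Z_x\,x_{vv}+O(1). \tag{9}
$$

*Outside the intervals, and at their ends.* Here $|X|\asymp t$, so $\delta=O(1/t)$. Hence $t_k'=-z_{vv}/z_{vt}\sim-X/\omega$, which has the sign of $-\omega'$. Thus $t_k'$ has no zero here, and it has at least one in each interval.

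*Inside the intervals.* Here $|x_{vv}|\asymp t$ and $x_{vvv}=O(t)$. Take any sequence of critical points of $t_k$ with $k\to\infty$. At these points $z_v=z_{vv}=0$.

First, $\delta\to0$. Otherwise, along a subsequence, $X$ would be bounded and $Z_x\,x_{vv}$ unbounded, contrary to (9).

Second, $X$ stays away from zero. Indeed, if $X\to0$ along a subsequence, then (9) gives $\delta=O(1/t)$, and next $v=o(1/t)$. But then $X=x_0'(v)+t\omega'(v)\to x_0'(0)\ne0$.

It now follows from (9) that $X^2=O(1+\delta t)=o(t)$. Differentiate once more, and use $Z_{xxx}X^3=O(\delta|X|^3)=O(X^2)$. We obtain
$$
z_{vvv}=3Z_{xx}X\,x_{vv}+O(X^2+\delta t)\sim3Z_{xx}X\,x_{vv}.
$$
Therefore $t_k''=-z_{vvv}/z_{vt}\sim-3t\,\omega''/\omega$. For large $k$, all critical points of $t_k$ in a given interval are thus nondegenerate and of the same type. So there is only one.

*The symmetric case.* Let $k$ be arbitrary, and let $u_1<\dots<u_N$ be the zeros of $T'$. In each open quadrant of directions, $u$ runs over $(0,u_0)$. By Lemma 3.1, $t_k'(v)/v$ has the sign of $T''(u_j)$ at $u_j$, and the sign of $-T'(u_0)$ near $u_0$. These $N+1$ signs alternate. Each quadrant therefore contains at least $N$ singular directions, in addition to the four cardinal ones. ∎

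## 5. The cut loci

We use three standard facts [6, Chapter 13]:

* the cut point depends continuously on the direction;
* a cut point is either a first conjugate point or the end of two minimizing geodesics;
* no geodesic minimizes beyond a conjugate point, or beyond a point reached by another geodesic of the same length.

On a non-meridian geodesic we take the lifted longitude as parameter. From (2) one gets $m(\ddot m+Km)=uQ/P$, where
$$
Q=\tfrac14P'^2-\tfrac12PP'',\qquad Q'=PK',\qquad Q=1\ \text{at the poles}.
$$
The substitution $J=mY$ therefore turns the Jacobi equation into
$$
\frac{d^2Y}{d\theta^2}+Q\,Y=0 . \tag{10}
$$

Let the sphere be symmetric, but not necessarily simple. For $0<\alpha<\pi$, let $\Phi_\alpha$ be the longitude between consecutive crossings of the equator by the complete geodesic $\gamma_\alpha$. Put $\Phi_\alpha=\infty$ if there is at most one crossing. If $\gamma_\alpha$ is the equator, let $\Phi_\alpha$ be the longitude of its first conjugate point, or $\infty$ if there is none. When $\Phi_\alpha$ is finite, symmetry gives $z(\theta+\Phi_\alpha)=-z(\theta)$. On a simple sphere, $\Phi_\alpha=\Phi(\nu)$. Set
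$$
\Theta(\alpha)=\min(\pi,\Phi_\alpha).
$$

If $K(0)>0$, then $\Theta$ is continuous. At a geodesic with two crossings this follows from transversality, and at the equator it follows from (10). At any other geodesic, $\Theta=\pi$ nearby, because a limit of geodesics with $\Phi_\alpha\le\pi$ meets the equator infinitely often.

**Lemma 5.1.** *Assume that $\Theta$ is continuous and that no $\gamma_\alpha$, $0<\alpha<\pi$, has a conjugate point at a longitude smaller than $\Theta(\alpha)$. Then the cut point of $\gamma_\alpha$ has longitude $\Theta(\alpha)$.*

*Proof.* At longitude $\pi$, the geodesic meets its mirror image $\gamma_{-\alpha}$. At longitude $\Phi_\alpha$ it meets $\gamma_{\pi-\alpha}$ with the same length, or has a conjugate point if $\alpha=\pi/2$. So the cut longitude is at most $\Theta(\alpha)$.

Fix $\theta\in(0,\pi)$ and let $R(\alpha)$ be the height of $\gamma_\alpha$ at longitude $\theta$. The derivative of this height in $\alpha$ is negative at small longitudes, and it vanishes only at conjugate points. Hence $R'<0$ on the open set $U=\{\Theta>\theta\}$.

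Wherever $\Theta=\theta$ we have $R=-z_0$. So no component of $U$ has both ends inside $(0,\pi)$. Either $U=(0,\pi)$, or $U$ consists of at most two intervals $(0,\alpha_1)$ and $(\alpha_2,\pi)$, on which $R>-z_0$ and $R<-z_0$ respectively. In both cases, a value taken by $R$ on $U$ is taken only once on $\{\Theta\ge\theta\}$.

Suppose that some $\alpha\in U$ had its cut point at longitude $\theta$. That point is not conjugate, so a second minimizing geodesic $\gamma_{\alpha'}$ reaches it. The first paragraph, applied on both sides of the meridian of $p$, forces $0<\alpha'<\pi$ and $\Theta(\alpha')\ge\theta$. Then $R(\alpha')=R(\alpha)$, a contradiction. ∎

**Theorem 5.2.** *Under the conditions of Theorem 3.3, the cut locus of a non-polar point is an arc whose extremities are cusps of $C_1$. It lies on the antipodal parallel $\{z=-z_0\}$ if $T'<0$, and on the opposite meridian $\{\theta=\pi\}$ if $T'>0$.*

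*Proof.* Let $T'<0$, which is the situation of [4]. Then $\Phi<\pi$ by (3), and $t_1\ge T$ by (5). Lemma 5.1 gives the arc
$$
z=-z_0,\qquad \Phi(\sqrt{u_0})\le\theta\le2\pi-\Phi(\sqrt{u_0}).
$$

Let $T'>0$, so that $\Theta=\pi$. Since $t_1'(v)$ has the sign of $-v$, the time $t_1$ increases with $\alpha$ on $(0,\pi/2)$ and decreases on $(\pi/2,\pi)$. So does the lifted longitude of $C_1(\alpha)$.

As $\alpha\to0$ or $\pi$, the point $C_1(\alpha)$ tends to a point of the open opposite meridian, by Sturm separation with $\dot z$. Its lifted longitude is positive, so it tends to a limit at least $\pi$. Hence this longitude exceeds $\pi$ throughout $(0,\pi)$.

Lemma 5.1 applies, and the height of the cut point is strictly monotone in $\alpha$. Each extremity of the resulting arc is reached by a single minimizing geodesic, $\gamma_0$ or $\gamma_\pi$. It is therefore the first conjugate point of that geodesic. ∎

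To treat non-monotone curvature we need a comparison lemma.

**Lemma 5.3.** *Let $q$ be continuous, even and $2L$-periodic, with $\max(q,1)$ non-decreasing on $[0,L]$. Let $S$ solve $Y''+qY=0$ with $S(0)=0$ and $S'(0)=1$. Suppose that $S>0$ on $(0,2L)$ and $S(2L-x)=S(x)$. Then any two zeros of a non-trivial solution are at least $\min(\pi,2L)$ apart.*

*Proof.* Put $\mu=\max(1,\pi/(2L))$ and $y(x)=\mu^{-1}\sin\mu x$. We first show that $S\ge y$ on $(0,\pi/\mu)$.

Let $\ell=\min(L,\pi/\mu)$. The Wronskian $W=S'y-Sy'$ satisfies $W(0)=0$ and $W'=(\mu^2-q)Sy$. Since $\mu\geq1$, the hypothesis on $q$ makes $W$ first non-decreasing and then non-increasing on $[0,\ell]$.

If $\ell=L$, then $\pi/2\le\mu L\le\pi$ and $W(L)=-S(L)\cos\mu L\ge0$. Otherwise $W(\ell)=S(\ell)>0$. Thus $W\ge0$ on $[0,\ell]$, and so $S\ge y$ there.

If $L<x<\pi/\mu$, then
$$
S(x)=S(2L-x)\ge y(2L-x)=y(x)+\tfrac2\mu\cos(\mu L)\sin\mu(L-x)\ge y(x).
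$$

Now let $V$ be the even solution with $V(0)=1$. The function $V/S-\mu\cot\mu x$ tends to $0$ at $0$, and its derivative is $y^{-2}-S^{-2}\ge0$. Hence $V/S\ge\mu\cot\mu x$ on $(0,\pi/\mu)$.

The zeros of $S$ are the multiples of $2L$. Two consecutive zeros of a solution independent of $S$ enclose one of them. By periodicity we may write these two zeros as $-x_1<0<x_2$, and then $(V/S)(x_1)+(V/S)(x_2)=0$. If $x_1+x_2<\pi/\mu$, this sum is at least $\mu(\cot\mu x_1+\cot\mu x_2)>0$, which is impossible. ∎

**Theorem 5.4.** *Suppose that the curvature of a symmetric two-sphere of revolution is first non-increasing and then non-decreasing from pole to equator. Let $p$ be a non-polar point. Then the cut point of $\gamma_\alpha$, $0<\alpha<\pi$, has longitude $\min(\pi,\Phi_\alpha)$. The cut locus of $p$ lies in*
$$
\{z=-z_0\}\cup\{\theta=\pi\}
$$
*and has at most four extremities.*

*Proof.* Since $Q'=PK'$ and $Q=1$ at the poles, $\max(Q,1)$ is non-decreasing from pole to equator. If $Q(0)\le1$, Sturm comparison in (10) shows that conjugate points are at least $\pi$ apart. It also gives $\Theta\equiv\pi$, so Lemma 5.1 applies.

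Let $Q(0)>1$. Then $K(0)>0$, so $\Theta$ is continuous, and $\{Q>1\}$ is a band $|z|<b$. The identity $(P'/\sqrt P)'=-2QP^{-3/2}$ shows that $P'<0$ on $(0,b)$. Hence every geodesic meeting the band, other than the equator, crosses the equator. We check the hypothesis of Lemma 5.1 in each case.

* For the equator, it holds by definition.
* For a geodesic avoiding the band, it follows from Sturm comparison.
* If $\dot z$ never vanishes, there is no conjugate point.
* In the remaining case, $z$ oscillates across the equator. Apply Lemma 5.3 to (10), with longitude measured from a turning point, $2L=\Phi_\alpha$, and $S$ proportional to $\dot z/m$.

Lemma 5.1 now gives the cut longitude. The inclusion follows, by continuity for $\alpha=0,\pi$.

The cut locus is compact and connected. It avoids the meridian of $p$, which minimizes from pole to pole, and it avoids the poles, whose only cut points are each other. It is therefore a subtree of a cross. ∎

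Sinclair and Tanaka conjectured in [10] (see [12, Remark 1.4]) that the number of extremities is at most the number of monotonicity intervals of $K$ from pole to pole. Theorem 5.4 gives that bound for the four-interval pattern of (1).

## 6. Orbital transfer

The curvature pattern of (1) does not by itself give an arc or four cusps. Take
$$
P=1-z^2-\varepsilon z^2(1-z^2)^2,\qquad K=1+\varepsilon(1-12z^2+15z^4),
$$
with $\varepsilon>0$ small. This sphere is simple and satisfies the hypothesis of Theorem 5.4. By the Morse lemma, $T$ is smooth in $(\varepsilon,u)$ up to $u=1$. Expanding $T=-2\,\partial_u\!\int\sqrt{P-u}\,dz$ gives
$$
T'(u)=\frac{\varepsilon\pi}{8}(3-15u)+O(\varepsilon^2)\quad\text{in }C^1[0,1].
$$

So $T'$ has one simple zero $u_1$, and the conditions of Theorem 3.3 fail. By Theorem 4.1, every conjugate locus of a point with $u_1<u_0<1$ has at least eight singular points, and exactly eight at large orders.

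Moreover $\Phi>\pi$ for small $\nu$, while $\Phi=\pi/\sqrt{1+\varepsilon}$ on the equator. The cut locus of an equatorial point is therefore a cross with four extremities, and the bound in Theorem 5.4 is attained.

For the metric (1), the additional input is the period. The sphere is simple and symmetric, and its unit speed geodesics satisfy
$$
\dot\varphi^2+\frac{u}{\sin^2\varphi}=1+\frac45u .
$$
This is the equation for the colatitude of a great circle travelled at speed $\sqrt{1+4u/5}$. We recover the known period $T(u)=\pi(1+4u/5)^{-1/2}$, for which $T'<0<T''$. Corollary 3.4 applies, and (3) gives $\Phi=\pi-\frac45\nu T$. We obtain the following statement, in which the case $k=1$ and the cut locus are due to [1,2,4].

**Corollary 6.1.** *For the metric (1), the conjugate locus of every order $k$ of a non-polar point $(\varphi_0,0)$ has exactly four cusps. Two lie on the closed meridian through the point. The other two have longitudes*
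$$
\pm k\pi\big(1-\tfrac45\sin\varphi_0\big),
$$
*and lie on the antipodal parallel for odd $k$ and on the initial parallel for even $k$. The cut locus is the arc $\varphi=\pi-\varphi_0$, $|\theta-\pi|\le\frac{4\pi}5\sin\varphi_0$.*
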